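# A short proof of the connectedness of approximate solution sets in vector optimization with set-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Qiu and Yang proved that the set of εe-weak efficient solutions is connected for every ε ≥ 0 when the feasible set is compact and convex and the objective is a quasiconvex, upper semicontinuous set-valued function with compact values. We give a short, self-contained proof of this theorem, in which a separation of the solution set is turned directly into a separation of the objective space. It uses no scalarizing function, dual cone or stability result for solution mappings. We also show that, for ε > 0, quasiconvexity on a convex feasible set is by itself enough for polygonal connectedness.

**Keywords** Vector optimization · Set-valued function · Approximate solution · Quasiconvexity · Level set · Connectedness

**Mathematics Subject Classification** 90C26 · 90C29

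## 1 Introduction

A vector optimization problem usually has many solutions, and in practice they are computed only up to a tolerance. It is therefore natural to ask whether the approximate solutions form a connected set. Approximate solutions go back to Kutateladze [9] and Loridan [10], and Rong and Wu [14] studied their weak version for set-valued objectives. For exact solutions, connectedness was studied by Naccache [12] under convexity, by Warburton [15] and Luc [11] for quasiconcave maximization, and by Helbig [5] in locally convex spaces. Qiu and Yang [13, Theorem 5.1] proved that the approximate weak efficient solution set is connected for a quasiconvex, upper semicontinuous, compact-valued objective on a compact convex set. They write this set as a union of approximate solution sets of scalar problems, built from the function of Gerth (Tammer) and Weidner [4]. They then show that these sets are convex and depend upper semicontinuously on the parameter, and apply a theorem of Hiriart-Urruty [7] on images of connected sets. Scalarization remains the usual approach to such questions; see Chen and Han [3] and Hieu [6] for recent results and accounts of the literature.

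The first purpose of this paper is to prove the theorem of Qiu and Yang, in full, without that machinery (Theorem 4.1). If the solution set splits into two parts, we form the two corresponding upper images and sort the lines of a fixed positive direction according to which image they enter first. This divides the objective space into two nonempty open sets, which is impossible. The second purpose is to record two extensions given by the same idea. Connectedness holds whenever the level sets are compact and connected and each value has a closed sum with the ordering cone (Theorem 5.1). For a positive tolerance and a quasiconvex objective on a convex set, polygonal connectedness holds without compactness or continuity (Theorem 5.2). The proof of Theorem 4.1 does not depend on these extensions.

## 2 Preliminary

We keep the setting of [13]. The spaces $X$ and $Y$ are real Hausdorff locally convex spaces, $C\subseteq Y$ is a closed convex pointed cone, and $e\in\operatorname{int}C$ is fixed. We write $y\le y'$ for $y'-y\in C$. The set $A\subseteq X$ is nonempty, $F:A\to2^Y$ has nonempty values, and $F(Z)=\bigcup_{x\in Z}F(x)$ for $Z\subseteq A$. The empty set counts as connected.

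**Definition 2.1**

(i) $F$ is *upper semicontinuous* if $\{x\in A:F(x)\subseteq G\}$ is open in $A$ for every open $G\subseteq Y$.

(ii) For convex $A$, the function $F$ is *quasiconvex* if all its level sets
$$\operatorname{lev}_F(a)=\{x\in A: y\le a\text{ for some }y\in F(x)\},\qquad a\in Y,$$
are convex.

The problem under consideration is
$$\text{(VP)}\qquad \min_{x\in A}F(x).$$

**Definition 2.2** [13] Let $\varepsilon\ge0$. A point $x\in A$ is an *$\varepsilon e$-weak efficient solution* of (VP) if some $y\in F(x)$ satisfies
$$F(A)\cap(y-\varepsilon e-\operatorname{int}C)=\emptyset .$$
The set of these points is denoted by $\mathrm{WAE}(F,A,C,\varepsilon e)$.

We call $P\subseteq Y$ an *upper set* if $P+C\subseteq P$. A *line* always means a set $q+\mathbb Re$ with $q\in Y$, so any two points of a line are comparable. For $q,y\in Y$ we have $e\pm(y-q)/t\in C$ when $t$ is large, that is,
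$$q-te\le y\le q+te\quad\text{for all large }t. \tag{1}$$
Hence, if $P$ is an upper set with $\emptyset\ne P\ne Y$, every line meets both $P$ and its complement.

Compactness and semicontinuity enter only through the following textbook fact (cf. [1]).

**Lemma 2.1** *If $A$ is compact and $F$ is upper semicontinuous with compact values, then $F(Z)+C$ is closed for every closed $Z\subseteq A$.*

*Proof* Take an open cover of $F(Z)$. As $G$ runs over the finite unions of its members, the open sets $\{x\in A:F(x)\subseteq G\}$ cover $Z$, so finitely many of them do. Thus $F(Z)$ is compact, and the sum of a compact set and a closed set is closed. □

## 3 Characterization in terms of level sets

For a given $\varepsilon\ge0$, put
$$W=\mathrm{WAE}(F,A,C,\varepsilon e),\qquad M=F(A)+C,\qquad U=F(A)+\varepsilon e+\operatorname{int}C .$$
Then $M$ and $U$ are nonempty upper sets, $U$ is open, and $U\subseteq M$. By definition, $\operatorname{lev}_F(a)$ meets a set $Z\subseteq A$ if and only if $a\in F(Z)+C$.

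**Proposition 3.1** *A point $x\in A$ belongs to $W$ if and only if $F(x)\not\subseteq U$. Moreover, $\operatorname{lev}_F(a)\subseteq W$ for every $a\notin U$.*

*Proof* The condition on $y$ in Definition 2.2 says exactly that $y\notin U$. If $y\in F(x)$ and $y\le a\notin U$, then $y\notin U$, because $U$ is an upper set. □

## 4 Connectedness of the approximate solution set

**Theorem 4.1** (Qiu and Yang [13, Theorem 5.1]) *Let $A\subseteq X$ be nonempty, compact and convex, and let $F:A\to2^Y$ be quasiconvex and upper semicontinuous, with nonempty compact values. Then $\mathrm{WAE}(F,A,C,\varepsilon e)$ is connected for every $\varepsilon\ge0$.*

*Proof* Suppose that $W$ is not connected. Then there are closed subsets $A_1,A_2$ of $A$ such that $W\cap A_1$ and $W\cap A_2$ are nonempty and partition $W$. By Lemma 2.1, the upper sets $P_1=F(A_1)+C$, $P_2=F(A_2)+C$ and $M$ are closed.

For $a\in M\setminus U$, the set $\operatorname{lev}_F(a)$ is nonempty and convex, and it lies in $W$ by Proposition 3.1. So it meets exactly one of $A_1,A_2$. In other words,
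$$\text{each point of }M\setminus U\text{ lies in exactly one of }P_1,\ P_2. \tag{2}$$
For $\{i,j\}=\{1,2\}$, let
$$V_i=(P_i\setminus P_j)+\mathbb Re .$$

*The sets $V_i$ are nonempty.* Take $x\in W\cap A_i$ and $y\in F(x)\setminus U$. Then $y\in P_i\setminus P_j$ by (2).

*They are disjoint.* Otherwise some line contains a point of $P_1\setminus P_2$ and a point of $P_2\setminus P_1$. The larger of these two points lies in both $P_1$ and $P_2$, which is absurd.

*They are open.* If $a\in P_i\setminus P_j$, then for small $t>0$ the point $a+te$ lies in the open subset $(P_i+\operatorname{int}C)\setminus P_j$ of $P_i\setminus P_j$. Hence $V_i$ is the sum of this open set and $\mathbb Re$.

*They cover $Y$.* Since $W\neq\emptyset$, we have $U\ne Y$. By (1), every line meets both $U$ and its complement, so it contains a boundary point of $U$. This point lies in $M\setminus U$, as $U$ is open and $M\supseteq U$ is closed. By (2), the line lies in $V_1$ or $V_2$.

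This contradicts the connectedness of the vector space $Y$. □

**Remark 4.1** The proof differs from that of [13] in the following respects.

(1) No scalar problem is introduced. The dual base of $C$, the properties of the scalarizing function and the scalar characterization of $W$ (Lemmas 2.1–2.6, Propositions 3.1 and 3.2, and Theorem 3.1 there) are not needed.

(2) The convexity and upper semicontinuity results for the scalar solution mapping, and the theorem on connected images (Lemmas 5.1–5.3 there), are replaced by statement (2) and the four observations on $V_1,V_2$.

(3) Neither the local convexity of the spaces nor the pointedness of $C$ is used.

**Remark 4.2** Several ingredients are classical. Moving along lines parallel to $e$ is the geometry behind the function of [4], and it is used in [2] to parametrize the boundary of a free-disposal set. Indeed, under the hypotheses of Theorem 4.1, the scalar solution set $S_q(\varepsilon)$ of [13] is the level set of $F$ at the point where $q+\mathbb Re$ crosses the boundary of $U$. Transferring a separation to a connected parameter space is the principle behind the theorem on connected images [7]. The observation that a connected level set cannot meet two separated sets is also familiar from elementary minimax proofs such as [8]. What we have not found in earlier work is the direct comparison of $P_1$ with $P_2$, which makes the separating sets explicit and their openness immediate.

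## 5 Connectedness under weaker assumptions

Helbig [5] treated continuous single-valued functions under compactness of the level sets instead of the feasible set. The proof above works under a hypothesis of this kind as well.

**Theorem 5.1** *Let $A\subseteq X$ be nonempty. Suppose that $F(x)+C$ is closed for every $x\in A$, and that $\operatorname{lev}_F(a)$ is compact and connected for every $a\in Y$. Then $\mathrm{WAE}(F,A,C,\varepsilon e)$ is connected for every $\varepsilon\ge0$.*

*Proof* The proof of Theorem 4.1 uses only the connectedness of the level sets and the conclusion of Lemma 2.1. It remains to check the latter.

Let $Z$ be closed in $A$, and let $a$ lie in the closure of $F(Z)+C$. For $t>0$, the neighborhood $a+te-C$ of $a$ meets $F(Z)+C$, so the compact set $Z\cap\operatorname{lev}_F(a+te)$ is nonempty. These sets shrink as $t\downarrow0$, and hence have a common point $x$. Then $a+te\in F(x)+C$ for all $t>0$, and therefore $a\in F(x)+C\subseteq F(Z)+C$. □

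When $\varepsilon>0$, the tolerance itself supplies the required openness.

**Theorem 5.2** *Let $A\subseteq X$ be nonempty and convex, let $F$ be quasiconvex, and let $\varepsilon>0$. Then any two points of $\mathrm{WAE}(F,A,C,\varepsilon e)$ are joined by a polygonal path in this set.*

*Proof* Suppose that some $x_1,x_2\in W$ cannot be so joined. Let $W_1$ consist of the points that can be joined to $x_1$ by a polygonal path in $W$, and let $W_2=W\setminus W_1$. Put
$$P_i=F(W_i)+C,\qquad V_i=(P_i\setminus U)+\mathbb Re,\qquad i=1,2 .$$
No convex subset of $W$ meets both $W_1$ and $W_2$. Proposition 3.1 therefore gives $P_1\cap P_2\subseteq U$, and it also shows that each $V_i$ is nonempty. If a line met both $P_1\setminus U$ and $P_2\setminus U$, the larger of two such points would lie in $(P_1\cap P_2)\setminus U$. Hence $V_1\cap V_2=\emptyset$.

Let $q\in Y$. Since $\emptyset\neq U\ne Y$, the number $s=\inf\{t:q+te\in U\}$ is finite by (1). Put $b=q+se$ and $\delta=\varepsilon/3$. Then $b-\delta e\notin U$ and $b+\delta e\in U$. The second relation gives $x\in A$ and $y\in F(x)$ with $y\le b-2\delta e$. The first gives $y\notin U$, so $x\in W_i$ for some $i$. The order interval
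$$N=\{a\in Y: b-2\delta e\le a\le b-\delta e\}$$
is thus contained in $P_i\setminus U$. It is a neighborhood of $b-\frac32\delta e$, so $N+\mathbb Re$ is a neighborhood of $q$ contained in $V_i$.

The interiors of the disjoint nonempty sets $V_1,V_2$ therefore cover $Y$. Both sets are then open, which contradicts the connectedness of $Y$. □

**Remark 5.1** Theorem 5.2 shows that the compactness and semicontinuity assumptions of Theorem 4.1 can be dropped when $\varepsilon>0$. It makes no assertion for $\varepsilon=0$.
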